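\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{\bf Short Proofs for Exponential Family Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential family attention (EFA), due to Wibisono and Wang, uses a transformer to predict each observation in a data set from its context. Its authors state two main theorems: linear identifiability and an excess loss guarantee. This paper gives a short proof of the excess loss guarantee at full strength, with explicit constants and no logarithm of the sample size. The key idea is to examine the single pair of parameters at which the empirical process attains its H\"older seminorm. The proof needs no covering numbers, chaining, symmetrization or union bound, and it quotes only Hoeffding's lemma. The identifiability theorem is false as printed. We refute two of its four conclusions by small EFA models, and we prove the other two, along with corrected forms of the false ones, using a dimension count.
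\end{abstract}

\section{Introduction}

Self-attention lets a neural network learn which parts of a context matter for a prediction. Exponential family attention (EFA), introduced by \citet{ww}, applies this idea to data such as ratings and temperatures, by letting a transformer output the natural parameter of a conditional distribution.

\textbf{The two guarantees.} \citet{ww} state two theorems and introduce each as a main result. Their Theorem~1 says that the conditional distributions determine the embeddings up to linear maps. Their Theorem~2 says that, with probability $1-\xi$, an $L$-layer model with $p$ parameters fitted to $F$ instances has excess loss
\begin{equation}\label{eq:source}
O\left(B_y^2\sqrt{\frac{43Lp\iota+\log(1/\xi)}{F}}\right).
\end{equation}
Here $B_y$ bounds the responses, and $\iota$ is a logarithmic factor that involves neither $F$ nor any dimension.

The existing proof of \eqref{eq:source} combines three imported results: a covering number estimate \citep[Example~5.8]{wainwright}, a uniform deviation bound based on chaining, and a perturbation bound for transformers (both from \citealp{bai}). The usual shortcut, a union bound over one net, gives a weaker theorem. Its mesh must shrink as $F$ grows, which leaves a term $p\log(F/p)$ under the square root.

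\textbf{Ingredients of the proof.} We replace the three imported results by two observations. (1) Take the pair of parameters that maximizes the increment of the empirical process divided by the square root of the distance. By maximality, all nearby pairs retain half of that increment. One exponential average over pairs therefore controls the maximum, and Markov's inequality controls the average. (2) The supremum norm plus the Lipschitz constant is submultiplicative. A Lipschitz bound for a transformer layer can therefore be read off by counting the factors in its formula.

\textbf{This work.} Theorem~\ref{thm:gen} establishes \eqref{eq:source} under the original assumptions, with $7$ in place of the $O(\cdot)$ and $40$ in place of $43$. We do not prove the identifiability theorem as printed, because Proposition~\ref{prop:counter} refutes it. Theorem~\ref{thm:iden} is a corrected version; its content is essentially known, and we contribute only a brief proof. Appendix~\ref{app:related} discusses earlier work and the sources of the ideas we use.

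\section{Exponential family attention}\label{sec:efa}

We first recall the model of \citet{ww}. A data point consists of tokens $x_1,\dots,x_I\in[N]$ and associated values $y_1,\dots,y_I$. To predict entry $i$, EFA masks it, embeds each entry as a column, adds positional embeddings, and applies self-attention. In the basic one-layer model, output column $i$ is a weighted average of the value vectors at positions $1,\dots,i$. The weights are a softmax of query--key inner products.

\textbf{The categorical term.} For a context $s=x_{1:i-1}$, the output column is the \emph{context embedding} $H(s)\in\R^K$. Each token $x$ has a free \emph{center embedding} $e(x)\in\R^K$, and
\[
p(x\mid s)=\exp\big(H(s)^\top e(x)-\psi(s)\big),\qquad
\psi(s):=\log\sum_{x\in[N]}\exp\big(H(s)^\top e(x)\big).
\]

\textbf{The Gaussian term.} For a context $s=(x_{1:i},y_{1:i-1})$, a second network with separate parameters embeds the values by a map $\lambda_1$ and passes its output column through a map $\lambda_2$. The theory concerns scalar Gaussian $y_i$ with known variance and with mean $\phi(s)^\top w$, where $\phi(s),w\in\R^n$. This is Assumption~1 of \citet{ww}, who write $K_{\theta_2}$, $L_{\theta_2}$ and $d_j$ for $\phi$, $w$ and $n$.

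\section{Theoretical guarantees for EFA}

Section~\ref{sec:iden} treats identifiability and Section~\ref{sec:gen} treats the excess loss. The two can be read independently.

\subsection{Identifiability}\label{sec:iden}

\subsubsection{What linear identifiability asks for}

Call parameters $\theta'$ and $\theta^*$ \emph{equivalent} if they give the same conditional distributions. We mark their embeddings with a prime and a star.

\begin{definition}[Linear identifiability]
EFA is linearly identifiable on a parameter space if, for every equivalent pair in that space, there are invertible matrices $A_1,\dots,A_4$ with
\begin{equation}\label{eq:four}
H'=A_1H^*,\qquad e'=A_2e^*,\qquad \phi'=A_3\phi^*,\qquad w'=A_4w^*.
\end{equation}
\end{definition}

Theorem~1 of \citet{ww} asserts linear identifiability under their Assumptions~2 to~4. These ask that certain matrices of embeddings can be made invertible, which is the following spanning condition.

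\begin{assumption}[Diversity]\label{asm:div}
At every point of the parameter space, (I) the differences $e(x)-e(\tilde x)$ span $\R^K$; (II) the vectors $(-\psi(s),H(s))$ span $\R^{K+1}$; and (III) the vectors $\phi(s)$ span $\R^n$.
\end{assumption}

\begin{remark}[On reading Assumption~\ref{asm:div}]
The parameter space must be restricted, since $e=0$ violates (I). Also, (II) cannot be required at each position separately, since position $1$ has only the empty context. Without these two conventions the assertion is vacuous. What follows holds whether $s$ ranges over all positions together or over the last position only.
\end{remark}

\begin{proposition}[Failure of linear identifiability]\label{prop:counter}
There are two equivalent one-layer EFA models that satisfy (I) to (III) and for which neither $A_2$ nor $A_3$ in \eqref{eq:four} exists.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. The relation for $e$ fails because the softmax ignores a common translation of the center embeddings. For $\phi$, the original argument establishes the relation at $n$ selected contexts, and it does not extend to the others.

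\subsubsection{What is identifiable}

The corrected statement is proved in Appendix~\ref{app:iden}.

\begin{theorem}[Identifiability of EFA]\label{thm:iden}
Let $\theta'$ and $\theta^*$ be equivalent, and let Assumption~\ref{asm:div} hold.
\begin{enumerate}
\item[(a)] We have $H'=AH^*$ and $e'=A^{-\top}e^*+c$ for an invertible matrix $A$ and a vector $c$. The matrix $A_2$ in \eqref{eq:four} exists if and only if $c=0$. This is the case if the center embeddings of each model sum to zero.
\item[(b)] We have $w'=A_4w^*$ for an invertible matrix $A_4$.
\item[(c)] Allow a vector response with mean $W^\top\phi(s)$, and suppose that $W^*$ has rank $n$. Then $\phi'=C\phi^*$ and $W'=C^{-\top}W^*$ for an invertible matrix $C$. For a scalar response, the rank condition means that $n=1$ and $w^*\ne0$.
\end{enumerate}
\end{theorem}

\subsection{Excess loss}\label{sec:gen}

\subsubsection{Model, parameters, and loss}

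\textbf{Model.} The excess loss guarantee concerns the Gaussian term, with the transformer of \citet{bai}. An instance is $Z=(\tau_j,y_j)_{j\in[I]}$, with attributes $\tau_j\in\R^\tau$ and responses $y_j\in\R$. Let $\sigma$ be the ReLU, let $\clip_R$ be the projection onto the centered Euclidean ball of radius $R$, and put $D:=K+1$. The prediction $\hat y_i$ is computed in three steps.
\begin{enumerate}
\item For $j\in[I]$, form the column
\[
h_j:=\clip_R\begin{pmatrix}\mathbf G_2\,\sigma(\mathbf G_1\clip_R(\tau_j))\\ y_j\,\mathbf 1\{j\ne i\}\end{pmatrix}\in\R^D.
\]
\item Apply $L\ge1$ layers, each with its own weights. A layer replaces every $h_j$ by
\begin{equation}\label{eq:layer}
\clip_R\big(a_j+\mathbf W_2\,\sigma(\mathbf W_1a_j)\big),\quad
a_j:=h_j+\frac1I\sum_{k=1}^I\sum_{m=1}^M\sigma\big(\langle\mathbf Q_mh_j,\mathbf K_mh_k\rangle\big)\mathbf V_mh_k.
\end{equation}
\item Let $\hat y_i$ be the last coordinate of $h_i$, clipped to $[-B_y,B_y]$.
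\end{enumerate}
\citet{ww} describe the clipping inside the transformer only in words. Remark~\ref{rem:clip} shows that one may also clip $a_j$, or omit the outer clip in Step~1.

\textbf{Parameters.} The matrices $\mathbf Q_m,\mathbf K_m,\mathbf V_m$ are $D\times D$, and $\mathbf W_1,\mathbf W_2^\top$ are $D'\times D$. The matrix $\mathbf G_1$ is $K'\times\tau$, and $\mathbf G_2$ is $K\times K'$. Together they form $\theta\in\R^p$, where
\[
p:=L(3MD^2+2DD')+K'(K+\tau).
\]
For $B>0$, the parameter space is the ball $\Theta:=\{\theta:\tn\theta\le B\}$ of the norm
\begin{align*}
\tn\theta:={}&\max_{\text{layers}}\Big\{\max_m\max\big(\op{\mathbf Q_m},\op{\mathbf K_m}\big)+\sum_m\op{\mathbf V_m}+\op{\mathbf W_1}+\op{\mathbf W_2}\Big\}\\
&+\op{\mathbf G_1}+\op{\mathbf G_2}.
\end{align*}
Networks with fewer heads or hidden units are included by padding with zeros, which changes neither the predictions nor the norm.

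\textbf{Loss.} The loss on an instance is $\ell(\theta;Z):=\frac1{2I}\sum_{i=1}^I(y_i-\hat y_i)^2$.

\subsubsection{Setup and assumption}

The training instances $Z^1,\dots,Z^F$ are independent copies of $Z$. Dependence within an instance is arbitrary. Let $\hat\theta$ minimize $\hat{\mathcal L}(\theta):=\frac1F\sum_f\ell(\theta;Z^f)$ over $\Theta$, and write $\mathcal L(\theta):=\E\,\ell(\theta;Z)$.

\begin{assumption}[Bounded responses]\label{asm:bdd}
Every response lies in $[-B_y,B_y]$.
\end{assumption}

\subsubsection{Result}

The following theorem implies \eqref{eq:source}. Its complete proof is in Appendix~\ref{app:gen}.

\begin{theorem}[Excess loss of EFA]\label{thm:gen}
Let Assumption~\ref{asm:bdd} hold, let $\xi\in(0,1)$, and put $\iota:=\log\big(2+\max\{B,R,1/(2B_y)\}\big)$. With probability at least $1-\xi$,
\[
\mathcal L(\hat\theta)\le\inf_{\theta\in\Theta}\mathcal L(\theta)+7B_y^2\sqrt{\frac{40Lp\iota+\log(1/\xi)}{F}}.
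\]
\end{theorem}

\section{Discussion}

The excess loss guarantee for EFA follows from one application of Markov's inequality, one extremal pair, and a count of factors. The probabilistic step does not involve attention, and it applies to any bounded loss that is Lipschitz on a finite-dimensional ball. The identifiability guarantee needs more care than its original statement suggests. Context embeddings are determined up to a linear map and center embeddings up to an affine map, but a scalar response need not determine a feature vector of dimension two or more.

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Related work}\label{app:related}

\textbf{Generalization of transformers.} The closest earlier proof is that of the pretraining bound of \citet{bai}, which \citet{ww} adapt to EFA. We keep their plan of combining a Lipschitz estimate with a uniform deviation bound, and we give a direct proof of each part. \citet{trauger}, \citet{sakai} and \citet{furuya} obtain bounds for other transformer classes through covering numbers.

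\textbf{Suprema of random processes.} Up to constants, Lemma~\ref{lem:dev} below is a standard consequence of chaining \citep[Chapter~5]{wainwright}. The ingredients of our proof are also classical. Controlling a process by a double integral of its normalized increments is the idea of \citet{grr}, whose proof sums increments along a sequence of points. Working at a pair that attains, or nearly attains, a H\"older seminorm is familiar in analysis \citep{simon,hynd}; here it removes that sum. Measuring a neighborhood by a shrunken copy of a convex set is the device that \citet{blum} use for universal portfolios. We are not aware of an earlier proof of Lemma~\ref{lem:dev} by this combination. The norm used for Lemma~\ref{lem:lip} is the usual algebra norm on bounded Lipschitz functions.

\textbf{Identifiability of representations.} The use of log-odds and the relation $H'=AH^*$ come from \citet{roeder}. \citet{marconato} prove the relations in Theorem~\ref{thm:iden}(a), stated for differences of center embeddings, and \citet{lee} discuss the translation $c$ explicitly. Part~(c) corresponds to the multi-task result of \citet{chen}. \citet{sevetlidis} studies in general why a predictor need not determine its features. Proposition~\ref{prop:counter} realizes these known obstructions inside EFA. Lemma~\ref{lem:rank} is the classical uniqueness of a rank factorization.

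\section{Proof of Theorem~\ref{thm:iden}}\label{app:iden}

\begin{lemma}[Rank factorization]\label{lem:rank}
Let $f,f',g,g'$ take values in $\R^k$ and satisfy $f(s)^\top g(t)=f'(s)^\top g'(t)$ for all $s,t$. If the values of $f$ and the values of $g$ each span $\R^k$, then $f'=Af$ and $g'=A^{-\top}g$ for an invertible matrix $A$.
\end{lemma}

\textit{Proof.} The vectors $(f(s),f'(s))$ and the vectors $(g(t),-g'(t))$ span two orthogonal subspaces of $\R^k\times\R^k$. Both project onto the first factor, and their dimensions sum to at most $2k$. Hence both have dimension $k$ and are graphs, say $\{(u,Au)\}$ and $\{(v,-\tilde Av)\}$. Orthogonality now says that $A^\top\tilde A$ is the identity. $\blacksquare$

\textit{Proof of Theorem~\ref{thm:iden}.} (a) The two models have the same log-odds
\[
\log\frac{p(x\mid s)}{p(1\mid s)}=H(s)^\top\big(e(x)-e(1)\big).
\]
The two factors span $\R^K$ by (II) and (I), respectively. Lemma~\ref{lem:rank} gives the stated relations, with $c:=e'(1)-A^{-\top}e^*(1)$. If $c=0$, take $A_2=A^{-\top}$. Conversely, if $e'=A_2e^*$, then taking differences and using (I) gives $A_2=A^{-\top}$, so $c=0$. If both sets of center embeddings sum to zero, summing over $x$ gives $c=0$.

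(b) By (III), $w=0$ exactly when the conditional mean vanishes identically. Thus $w'$ and $w^*$ are both zero or both nonzero. In either case, an invertible matrix maps $w^*$ to $w'$.

(c) The conditional means agree. Apply Lemma~\ref{lem:rank} with $f=\phi^*$ and with $g(t)$ the $t$-th column of $W^*$. $\blacksquare$

\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

We use Hoeffding's lemma \citep{hoeffding}: a random variable $U\in[-1,1]$ satisfies $\E e^{t(\E U-U)}\le e^{t^2/2}$ for all real $t$.

\begin{lemma}[Uniform deviation]\label{lem:dev}
Let $\Theta$ be a closed ball of radius $B>0$ for a norm $\|\cdot\|$ on $\R^p$, and let $\Lambda\ge1$. Suppose that $g(u,z)$ is bounded, is measurable in $z$, and satisfies
\[
|g(u,z)-g(v,z)|\le d(u,v):=\min\Big\{1,\frac{\Lambda\|u-v\|}{2B}\Big\}
\]
for all $u,v\in\Theta$ and all $z$. Put $X(u):=\E g(u,Z)-\frac1F\sum_fg(u,Z^f)$. Then, with probability at least $1-\xi$,
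\[
\max_{u,v\in\Theta}\big(X(u)-X(v)\big)\le\frac94\sqrt{\frac{2\kappa}{F}},
\qquad\text{where }\kappa:=2p\log(16\Lambda)+\log(1/\xi).
\]
\end{lemma}

\textit{Proof.} Let $\mu$ be the uniform distribution on $\Theta$, and put $\lambda:=\sqrt{2F\kappa}$. Define $T(u,v):=(X(u)-X(v))/d(u,v)$, with $0/0:=0$ throughout. For fixed $u,v$, this is a centered average of $F$ independent variables in $[-1,1]$, so $\E e^{\lambda T(u,v)}\le e^{\lambda^2/(2F)}=e^\kappa$. By Fubini's theorem and Markov's inequality, with probability at least $1-\xi$,
\begin{equation}\label{eq:markov}
\iint e^{\lambda T(u,v)}\,\mu(\mathrm du)\,\mu(\mathrm dv)\le e^\kappa/\xi.
\end{equation}
Fix a sample satisfying \eqref{eq:markov}. The rest of the argument is deterministic. Let
\[
\gamma:=\max_{u,v\in\Theta}\frac{X(u)-X(v)}{\sqrt{d(u,v)}}.
\]
The maximum exists, because $|X(u)-X(v)|\le2d(u,v)$ makes the ratio continuous on the compact set $\Theta^2$. As $d\le1$, it suffices to bound $\gamma$, and we may assume that $\gamma>0$. Let $(a,b)$ attain the maximum, and put $r:=d(a,b)\in(0,1]$.

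Suppose that $d(u,a)\le r/16$ and $d(v,b)\le r/16$. The definition of $\gamma$ and the triangle inequality give
\[
X(u)-X(v)\ge\gamma\sqrt r-2\gamma\sqrt{r/16}=\frac{\gamma\sqrt r}{2},
\qquad d(u,v)\le\frac{9r}{8}.
\]
Hence $T(u,v)\ge4\gamma/(9\sqrt r)$.

Put $t:=r/(16\Lambda)$. The set $a+t(\Theta-a)$ lies in $\Theta$ by convexity, has $\mu$-measure $t^p$, and lies within $d$-distance $\Lambda t=r/16$ of $a$. The same holds at $b$. The integral in \eqref{eq:markov} is therefore at least $t^{2p}\exp\big(4\lambda\gamma/(9\sqrt r)\big)$. Taking logarithms,
\[
\frac49\lambda\gamma\le\sqrt r\,\Big(\kappa+\log\frac1\xi+2p\log\frac{16\Lambda}{r}\Big)\le2\kappa.
\]
The last step replaces $r$ by $1$. This is valid because $16\Lambda>e^2$, so that $\sqrt r\log(16\Lambda/r)$ increases on $(0,1]$. Substituting $\lambda=\sqrt{2F\kappa}$ gives $\gamma\le\frac94\sqrt{2\kappa/F}$. $\blacksquare$

From now on, let $S:=e^\iota=2+\max\{B,R,1/(2B_y)\}$.

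\begin{lemma}[Lipschitz predictions]\label{lem:lip}
For every instance and every $i$, the map $\theta\mapsto\hat y_i$ is $S^{9L+3}$-Lipschitz on $\Theta$.
\end{lemma}

\textit{Proof.} Define the \emph{size} of a map $u$ from a metric space to a normed space as $[u]:=\sup\|u\|+\operatorname{Lip}(u)$. Size is a norm. Applying $\sigma$ or a clip does not increase it, since these maps are $1$-Lipschitz and fix $0$. For any bilinear product with $\|ab\|\le\|a\|\|b\|$, the identity $ab-a'b'=(a-a')b+a'(b-b')$ gives $[uv]\le[u][v]$.

View a layer as a function of $(\theta,h_1,\dots,h_I)$ on the centered ball of radius $S-1$ for the norm $\max\{\tn\theta,\max_j\|h_j\|_2\}$. Equip the families $(\mathbf Q_m)_m$ and $(\mathbf K_m)_m$ with the maximum of the operator norms, and $(\mathbf V_m)_m$ with their sum. These three families, the matrices $\mathbf W_1,\mathbf W_2$, and each $h_j$ all have size at most $S$.

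In \eqref{eq:layer}, the scores $\big(\sigma(\langle\mathbf Q_mh_j,\mathbf K_mh_k\rangle)\big)_m$ thus have size at most $S^4$ in the maximum norm over $m$. The values $(\mathbf V_mh_k)_m$ have size at most $S^2$ in the sum norm over $m$. Pairing them and averaging over $k$ gives $[a_j]\le S+S^6$. Since $S\ge2$, each output column has size at most
\[
(1+S^2)(S+S^6)\le S^9.
\]

As a function on $\Theta$, the vector $\mathbf G_2\sigma(\mathbf G_1\clip_R(\tau_j))$ has size at most $S^3$, so the initial columns are $S^3$-Lipschitz in $\theta$. Clipping keeps the input of every layer in the ball above. If the input columns of a layer are $c$-Lipschitz in $\theta$ with $c\ge1$, its output columns are therefore $S^9c$-Lipschitz. Apply this $L$ times and note that Step~3 is $1$-Lipschitz. $\blacksquare$

\textit{Proof of Theorem~\ref{thm:gen}.} Put $g:=\ell/(2B_y^2)$. Since $|y_i-\hat y_i|\le2B_y$, the function $g$ takes values in $[0,1]$, and by Lemma~\ref{lem:lip} it is $(S^{9L+3}/B_y)$-Lipschitz in $\theta$. As $2B/B_y\le4S^2\le S^4$, Lemma~\ref{lem:dev} applies with $\Lambda:=S^{9L+7}$. Here $16\Lambda\le S^{9L+11}\le S^{20L}$, so $\kappa\le40Lp\iota+\log(1/\xi)$.

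Every $\theta\in\Theta$ satisfies $\hat{\mathcal L}(\hat\theta)\le\hat{\mathcal L}(\theta)$. On the event of Lemma~\ref{lem:dev}, it follows that
\[
\mathcal L(\hat\theta)-\mathcal L(\theta)\le2B_y^2\big(X(\hat\theta)-X(\theta)\big)
\le\frac92B_y^2\sqrt{\frac{2\kappa}{F}}\le7B_y^2\sqrt{\frac\kappa F}.\qquad\blacksquare
\]

\begin{remark}[Other placements of the clip]\label{rem:clip}\upshape
Clipping $a_j$ in \eqref{eq:layer} changes nothing in the proof. If the outer clip in Step~1 is omitted, Theorem~\ref{thm:gen} holds with $20$ in place of $7$, as follows.

Put $\rho:=\max\{1,B_y/S\}$. The initial columns have norm at most $S^3+\rho S\le\rho S^4-1$. Using $\rho S^4$ in place of $S$ for the first layer shows that $\hat y_i$ is $\rho^9S^{9L+30}$-Lipschitz. Moreover, $|\hat y_i|\le\min\{R,B_y\}\le B_y/\rho$, so the losses at two parameters differ by at most $4B_y^2/\rho$. Lemma~\ref{lem:dev} thus applies to $g:=\rho\ell/(4B_y^2)$ with $\Lambda:=\rho^{10}S^{9L+33}$, and
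\[
\kappa\le20p\log\rho+92Lp\iota+\log(1/\xi)\le\rho^2\big(92Lp\iota+\log(1/\xi)\big).
\]
The excess loss is at most $(9B_y^2/\rho)\sqrt{2\kappa/F}$. The factor $\rho$ cancels, and $9\sqrt{2\cdot92/40}<20$.
\end{remark}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\textit{Proof.} Take $I=N=2$, $K=1$ and $n=2$. In both networks of Section~\ref{sec:efa}, let the query matrix, the key matrix and the positional embeddings be zero, and let the value matrix be the identity. Output column $i$ is then the average of the first $i$ input columns, the last of which is masked.

\textbf{The categorical term.} In both models, embed the inputs $1$, $2$ and \texttt{[MASK]} as $0$, $2$ and $0$. Then $H=0$ at position $1$, and $H=x_1-1$ at position $2$. Set
\[
\big(e^*(1),e^*(2)\big):=(0,1),\qquad\big(e'(1),e'(2)\big):=(1,2).
\]
Both models have $e(2)-e(1)=1$, so they give the same distributions and satisfy (I). At position $2$, the vectors in (II) are $(-\log2,0)$ and a vector with second coordinate $1$, so (II) holds. No linear map sends $e^*(1)=0$ to $e'(1)=1$.

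\textbf{The Gaussian term.} Let $\lambda_1(y)=y$ and $\lambda_1(\texttt{[MASK]})=0$. The corresponding coordinate of the output column is $t=0$ at position $1$, and $t=y_1/2$ at position $2$. Let $\lambda_2$ consist of two ReLU units followed by a linear readout:
\[
\phi^*:=\big(\sigma(t),\sigma(-t)\big),\qquad\phi':=\big(\sigma(t),\sigma(1-t)\big),\qquad w^*=w':=(1,0).
\]
Both models have mean $\sigma(t)$. In each model, the features at $t=1$ and $t=-1$ are linearly independent, so (III) holds. For $0<t<1$, the vectors $\phi^*=(t,0)$ lie on a line through the origin, whereas the vectors $\phi'=(t,1-t)$ span the plane. No linear map sends $\phi^*$ to $\phi'$. $\blacksquare$

\end{document}
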